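\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Alg}{\mathsf{A}}
\newcommand{\Vdel}{V_{\mathrm{DEL}}}
\newcommand{\Vrep}{V_{\mathrm{REP}}}
\newcommand{\Rdel}{\widehat{R}_{\mathrm{DEL}}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Efron-Stein Inequality of Removal Type\\ for Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
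Deleting one observation at a time and refitting is the standard way to measure the stability of a statistic, and it needs no data beyond the sample. The Efron-Stein inequality says that the resulting sum of squared changes bounds the variance on average. For matrix-valued statistics, whose errors are measured in the spectral norm, the known concentration inequalities use instead the changes caused by \emph{replacing} observations with fresh ones. That quantity depends on the unknown distribution, and for $d\times d$ matrices it can be larger by a factor of order $d$.

In this paper we determine how well \emph{removal} alone controls a random matrix. For every Hermitian matrix $Z$ that is a function of independent variables, and for arbitrary leave-one-out versions $Z_{-i}$, we prove
\[
\E\norm{Z-\E Z}^2\le C\,\log d\,\log\log d\;\,\E\Big\lVert\sum_i (Z-Z_{-i})^2\Big\rVert ,
\]
with no assumption of boundedness, monotonicity or symmetry. We also prove that $\log d\,\log\log d$ is the \emph{exact order}. The factor $\log d$, familiar from the matrix Khintchine and matrix Efron-Stein inequalities, is therefore false for removal. More generally, the best constant in the Schatten $q$-norm has order $\sqrt{q\log q}$. We give an exponential inequality that holds for every exponent, with a matching lower bound for every size of the increments. As illustrations we treat the deleted estimate for matrix-valued losses, and ridge regression with unbounded covariates.
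\end{abstract}

\noindent\textbf{Keywords:} Efron-Stein inequality, jackknife, algorithmic stability, matrix concentration, moment bounds, tail bounds, lower bounds.

\section{Introduction}
\label{sec:intro}

A natural test of the reliability of a statistic is to delete one observation, recompute, and see how far the answer moves. This is the jackknife \citep{tukey58}, and \citet{es81} proved that it overestimates the variance on average. In learning theory the same experiment defines the stability of a learning rule \citep{dw79,be02}. Stability now yields sharp generalization bounds when every single change is uniformly small \citep{fv19,bkz20,nn26}.

\citet{as19} pursued a different goal: tail bounds driven by the changes that one actually observes. Their tool is an exponential Efron-Stein inequality of \emph{removal type}. It bounds the moment generating function of a real statistic $Z$ by that of $\Vdel=\sum_i(Z-Z_{-i})^2$, where $Z_{-i}$ is computed without the $i$th observation. It requires $|Z-Z_{-i}|\le1$ and covers exponents up to $1$.

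Many of the objects that learning rules produce, or are judged by, are matrices. Examples are covariance estimates, spectral projectors, shrinkage operators, and the residual covariance of a multi-output predictor. For these one wants bounds in the spectral norm, which control all directions at once, and one hopes to pay only logarithmically for the dimension $d$. For sums of independent matrices the price is $\sqrt{\log d}$ \citep{lp86,tropp12}. For general statistics, the results known to us fall into two groups.
\begin{enumerate}
\item Bounds of \emph{replacement type} hold in the spectral norm, with the same factor $\sqrt{\log d}$ \citep{pmt16,ht21}. Their variance proxy is an average over fresh observations, so it cannot be computed from the sample.
\item Bounds of \emph{removal type} have a computable proxy. They are available in the Frobenius norm \citep{et24}, and for real statistics under monotonicity or boundedness conditions \citep{bblm05,as19}.
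\end{enumerate}
One cannot pass from the first group to the second by comparing proxies, since the replacement proxy can be larger by a factor of order $d$ (Example~\ref{ex:hamming}).

The question of this paper is \emph{how large the spectral norm of $Z-\E Z$ can be when all we know is the effect of removing one observation}. We answer it up to universal constants. The worst case is $\sqrt{\log d\,\log\log d}$ times the jackknife standard error. The upper bound (Theorem~\ref{thm:moment}) needs no hypothesis on the statistic beyond integrability. The lower bound (Theorem~\ref{thm:lower}) shows that the iterated logarithm is necessary, even if $\Vdel\preceq I$ surely and all increments have the same sign. An exponential inequality (Theorem~\ref{thm:exp}) identifies the source of the extra factor. For the largest eigenvalue it comes from the negative parts of the increments $Z-Z_{-i}$, and it grows logarithmically with their size.

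Two ideas drive the proofs. (\emph{i}) For the upper bounds we pair $Z$ with a positive test matrix and resample the inputs of the test matrix at a constant rate. After time $t$, averaging out one input can increase the test matrix by at most a factor of about $1/t$, in the semidefinite order. This regularity takes the place of any assumption on $Z$. (\emph{ii}) For the lower bound we add up statistics that live at many scales. We arrange that they share a top eigenvector, while their removal proxies occupy almost orthogonal subspaces. The same harmonic sum appears in both arguments.

The closest work is that of \citet{pmt16}, whose matrix Efron-Stein inequality we recall in Section~\ref{sec:main}. They and \citet{ht21} use resampling dynamics, and so do \citet{ivv20} for Banach space valued functions. \citet{ct14} extended the entropy method to matrices, but their concentration bounds need a distribution that is invariant under signed permutations. Removal bounds with some constant depending on $q$ also follow from the noncommutative Burkholder-Gundy and Stein inequalities \citep{px97}. Each of those two inequalities, however, costs a factor of order $q$ \citep{jx05}.

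Several ingredients are borrowed. Integrating the dissipation of entropy along a semigroup goes back to \citet{ov00}. The monotonicity of the Hessian of $\tr A^p$ was exploited by \citet{rx16}. Comparisons of Dirichlet forms under a bound on ratios appear in \citet{sty23}. The lower bound uses iterated pseudorandom restrictions, a device from derandomization \citep{aw85,fk18}. Its multiscale shape is reminiscent of the example of \citet{tal93} for Pisier's inequality.

\section{Setup and Notations}
\label{sec:setup}

Let $S_n=(X_1,\dots,X_n)$ have independent coordinates, with values in arbitrary measurable spaces. We write $S_n^{-i}$ for $S_n$ with $X_i$ removed, and $\E_i$ for integration over $X_i$ alone. Throughout,
\[
Z=f(S_n),\qquad Z_{-i}=f_i(S_n^{-i}),\qquad \Delta_i=Z-Z_{-i},
\]
where $f,f_1,\dots,f_n$ are measurable functions with values in the $d\times d$ Hermitian matrices, and $Z$ is integrable. No relation between $f$ and the $f_i$ is assumed.

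\medskip\noindent\textbf{Norms and traces.} The spectral norm is $\norm{A}$, and the Schatten $q$-norm is $\norm{A}_q=(\tr|A|^q)^{1/q}$. The symbol $\preceq$ denotes the semidefinite order, and $A_+$ is the positive part of $A$. For a random matrix $A$ we put $\tau[A]=\frac1d\E\tr A$. The letters $c$ and $C$ denote positive universal constants.

\subsection{Risk Estimators}
\label{sec:risk}

For the application to learning, let the $X_i$ be i.i.d.\ and $n\ge3$. A learning rule $\Alg$ maps samples of any size to hypotheses. We allow the loss $\ell(h,x)$ to be a Hermitian matrix, and we assume that the losses below are integrable. The risk and the deleted estimate are
\[
R(h)=\E\,\ell(h,X),\qquad \Rdel(S_n)=\frac1n\sum_{i=1}^n\ell\big(\Alg(S_n^{-i}),X_i\big),
\]
where $X$ is a fresh observation. The main example is $\ell=\rho\rho^\top$, where $\rho$ is a vector of $d$ residuals. If these are the residuals of $d$ regression rules and the weights $w$ sum to one, then $w^\top\Rdel(S_n)\,w$ is the deleted estimate of the squared error of the weighted rule. A spectral norm bound thus covers all weights at once, including weights chosen from the data.

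\section{Notions of Sensitivity for Random Matrices}
\label{sec:notions}

We first recall the proxies used in earlier work, and then the one studied here.

\begin{definition}[Replacement proxies]
Let $Z^{(i)}$ be $Z$ with $X_i$ replaced by an independent copy $X_i'$. Define
\[
\Vrep=\sum_{i=1}^n\E\big[(Z-Z^{(i)})^2\mid S_n\big],\qquad
V^+=\sum_{i=1}^n\E\big[(Z-Z^{(i)})_+^2\mid S_n\big].
\]
\end{definition}

\begin{definition}[Removal proxy]
$\Vdel=\sum_{i=1}^n(Z-Z_{-i})^2$.
\end{definition}

Clearly $V^+\preceq\Vrep$. The choice $Z_{-i}=\E_iZ$ gives $\Vdel\preceq\Vrep$, because the square is operator convex. A small removal proxy is thus the weaker requirement, and it can be much weaker.

\begin{example}
\label{ex:hamming}
Let $d=2^k$, and index $n=d-1$ fair bits $X_i$ by the nonzero vectors $i\in\mathbb{F}_2^k$. Let $s=\sum_iX_i\,i$ be their Hamming syndrome. In the standard basis $(e_s)_{s\in\mathbb{F}_2^k}$, put
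\[
Z=e_se_s^\top,\qquad Z_{-i}=e_se_s^\top+e_{s+i}e_{s+i}^\top .
\]
Then $Z_{-i}$ does not depend on $X_i$. For every sample, $\Vdel=I-Z$ has norm $1$, while $V^+=\frac n2Z$ has norm $(d-1)/2$.
\end{example}

\section{Main Results}
\label{sec:main}

We begin with the moment inequality. Its constant does not depend on $n$ or $d$.

\begin{theorem}[Moment bound]
\label{thm:moment}
For all real $2\le m\le q<\infty$,
\[
\big(\E\norm{Z-\E Z}_q^m\big)^{1/m}\le\sqrt{32\,q\log(eq)}\;\big(\E\norm{\Vdel^{1/2}}_q^m\big)^{1/m}.
\]
\end{theorem}

The case $m=2$ gives an Efron-Stein inequality in the spectral norm. The dimension enters only through the effective rank of $\Vdel$.

\begin{corollary}[Spectral norm bound]
\label{cor:spectral}
Suppose that $0<\E\norm{\Vdel}<\infty$. Let $r=\E\tr\Vdel/\E\norm{\Vdel}\in[1,d]$ and $q=2\log(er)$. Then
\[
\E\norm{Z-\E Z}^2\le32e\,q\log(eq)\,\E\norm{\Vdel}.
\]
In particular, $\E\norm{Z-\E Z}^2\le C\log d\,\log\log d\;\E\norm{\Vdel}$ for $d\ge3$.
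\end{corollary}

This covers Tukey's jackknife. Let $T_i=T(S_n^{-i})$ be the replicates of a matrix statistic on i.i.d.\ data, and let $\bar T$ be their average. Take $Z=\bar T$ and $Z_{-i}=T_i$, and note that $(T_n-\bar T)^2\preceq\Vdel$. For $d\ge3$ we obtain
\[
\E\norm{T_n-\E T_n}^2\le C\log d\,\log\log d\;\E\Big\lVert\sum_i(T_i-\bar T)^2\Big\rVert .
\]

Next comes the exponential inequality. Part (a) extends the inequality of \citet{as19}, up to constants, to matrices, to increments bounded on one side only, and to all exponents. Part (b) comes from the same proof. It is a matrix version of the one-sided inequality of \citet{blm03}.

\begin{theorem}[Exponential bound]
\label{thm:exp}
Let $\lambda>0$.
\begin{enumerate}
\item[(a)] If $b\ge0$ and $\Delta_i\succeq-bI$ almost surely for all $i$, then
\[
\log\tau\big[e^{\lambda(Z-\E Z)}\big]\le\tfrac12\log\tau\Big[\exp\Big(4\lambda^2\big(1+\log(1+4\lambda b)\big)\Vdel\Big)\Big].
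\]
\item[(b)] With no assumption on the increments,
$\log\tau\big[e^{\lambda(Z-\E Z)}\big]\le\tfrac12\log\tau\big[\exp(8\lambda^2V^+)\big]$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Tail bound]
\label{cor:tail}
Let $v>0$ and $b\ge0$. Suppose that $\Vdel\preceq vI$ and $\Delta_i\succeq-bI$ almost surely for all $i$. Put
\[
t(K)=\sqrt{8vK\Big(1+\log\big(1+\sqrt{8b^2K/v}\,\big)\Big)}.
\]
Then $\E\lmax(Z-\E Z)\le t(\log d)$. For $\delta\in(0,1)$, with probability at least $1-\delta$ we have $\lmax(Z-\E Z)\le t(\log(d/\delta))$.
\end{corollary}

The value $b=\sqrt v$ is always allowed, since $\Delta_i^2\preceq\Vdel$. Our last theorem shows that the bound on the expectation is attained, up to a constant, for all values of the parameters.

\begin{theorem}[Lower bound]
\label{thm:lower}
For every $d\ge3$ and $0<b\le\sqrt v$ there are $n$ and real symmetric $d\times d$ matrices $Z$ and $Z_{-i}$, defined from $n$ independent fair bits, such that surely
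\[
\Vdel\preceq vI,\qquad -bI\preceq\Delta_i\preceq0\quad\text{for all }i,
\]
and
\[
\E\lmax(Z-\E Z)\ge c\,\sqrt{v\,\log d\;\log\Big(e+\frac{b^2\log d}{v}\Big)}.
\]
\end{theorem}

With $b=\sqrt v$, the factor $\log d\,\log\log d$ in Corollary~\ref{cor:spectral} is seen to be optimal. Taking in addition $d=\lfloor e^q\rfloor$ gives $\norm{\Vdel^{1/2}}_q\le e\sqrt v$. Hence the order $\sqrt{q\log q}$ in Theorem~\ref{thm:moment} is optimal for every $m$. For comparison, here is the replacement inequality in our notation. We do not use it in any proof.

\begin{theorem}[\citealp{pmt16}]
For every even integer $q\ge2$,
\[
\big(\E\norm{Z-\E Z}_q^q\big)^{1/q}\le\sqrt{q-1}\,\big(\E\norm{\Vrep^{1/2}}_q^q\big)^{1/q}.
\]
\end{theorem}

Giving up access to fresh observations therefore costs a factor of order $\sqrt{\log q}$, and no more.

The two edges of the spectrum also behave differently. Suppose that $Z_{-i}\preceq Z$ and $\Vdel\preceq vI$. Corollary~\ref{cor:tail} with $b=0$ gives the Gaussian bound
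\[
\mathbb{P}\{\lmax(Z-\E Z)>t\}\le d\,e^{-t^2/(8v)},
\]
a matrix analogue of a basic result of the scalar entropy method. The negative of the statistic in Theorem~\ref{thm:lower} satisfies the same hypotheses. It shows that no bound of the form $d^{C}e^{-ct^2/v}$ holds for the smallest eigenvalue.

Finally, we state the consequence for the deleted estimate. In the setting of Section~\ref{sec:risk}, define
\[
\sigma_q=\bigg(\E\Big\lVert\sum_i\big(\Rdel(S_n)-\Rdel(S_n^{-i})\big)^2+\sum_i\big(R(\Alg(S_n))-R(\Alg(S_n^{-i}))\big)^2\Big\rVert^{q/2}\bigg)^{1/q}.
\]
This is an $L_q$ stability coefficient with the sum over $i$ inside the norm. It remains small when different observations move the loss in different directions.

\begin{corollary}[Deleted estimate tail bound]
\label{cor:del}
Let $\delta\in(0,1)$ and $q=\max\{2,\log(d/\delta)\}$. With probability at least $1-\delta$,
\[
\norm{\Rdel(S_n)-R(\Alg(S_n))}\le23\,\sigma_q\sqrt{q\log(eq)}.
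\]
\end{corollary}

Theorems~\ref{thm:moment} and~\ref{thm:lower} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. The remaining proofs are in the appendices.

\section{Main Tool}
\label{sec:tool}

\subsection{The Resampling Semigroup}

The operators $\E_j$ are commuting projections. Define
\[
P_t=\prod_{j=1}^n\big(e^{-t}\,\mathrm{Id}+(1-e^{-t})\E_j\big)=\exp\Big(-t\sum_{j=1}^n(\mathrm{Id}-\E_j)\Big),
\]
and let $P_t^{-i}$ be the same product without its $i$th factor. These operators act entrywise on random matrices. They are self-adjoint, and they preserve expectations and the semidefinite order.

A \emph{test matrix} is a matrix function $F$ of $S_n$ with $aI\preceq F\preceq a'I$ for some constants $0<a\le a'$. Write
\[
F_t=P_tF,\qquad \Delta_{i,t}=e^{-t}P_t^{-i}\Delta_i,\qquad r_t=\frac1{1-e^{-t}} .
\]
The matrix $F_t$ is a polynomial in $e^{-t}$ with bounded coefficients, and $aI\preceq F_t\preceq a'I$. This justifies all differentiations under the expectation below.

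\begin{lemma}
\label{lem:semigroup}
Let $F$ be a test matrix. Then
\begin{equation}
\label{eq:cov}
\E\tr[F(Z-\E Z)]=2\int_0^\infty\sum_i\E\tr\big[(F_t-\E_iF_t)\,P_tZ\big]\,dt .
\end{equation}
If $\E\norm{\Vdel}<\infty$, then for all $t>0$ the following hold.
\begin{enumerate}
\item[(a)] In the $i$th term of \eqref{eq:cov}, $P_tZ$ may be replaced by $\Delta_{i,t}$.
\item[(b)] $\sum_i\Delta_{i,t}^2\preceq e^{-t}P_t\Vdel$.
\item[(c)] $\E_iF_t\preceq r_tF_t$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $t\mapsto\E\tr[F\,P_{2t}Z]$ goes from $\E\tr[FZ]$ at $t=0$ to $\E\tr[F\,\E Z]$ at infinity. By self-adjointness its derivative is $-2\sum_i\E\tr[(F_t-\E_iF_t)P_tZ]$. This gives \eqref{eq:cov}.

All three remaining claims follow from the identity
\begin{equation}
\label{eq:split}
P_t=e^{-t}P_t^{-i}+(1-e^{-t})\,\E_iP_t .
\end{equation}
It shows that $P_tZ-\Delta_{i,t}$ does not depend on $X_i$. Since $\E_i(F_t-\E_iF_t)=0$, we get (a). Operator convexity of the square and \eqref{eq:split} give
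\[
\Delta_{i,t}^2\preceq e^{-2t}P_t^{-i}(\Delta_i^2)\preceq e^{-t}P_t(\Delta_i^2),
\]
which sums to (b). Applying \eqref{eq:split} to $F\succeq0$ gives (c).
\end{proof}

\subsection{Two Trace Inequalities}

We must bound $\tr[(A-B)\Delta]$ for $A=F_t$, $B=\E_iF_t$ and $\Delta=\Delta_{i,t}$. The weight that multiplies $\Delta^2$ has to depend on $A$ alone. A weight involving $B$ would vary with $i$, and the squares would no longer sum to $\Vdel$. The next two lemmas achieve this at a price determined by the ratio between $B$ and $A$.

\begin{lemma}
\label{lem:schatten}
Let $1<p\le s\le2$, $\alpha=p-1$ and $\Phi(A)=\norm{A}_p^s$. For positive definite $A$ and $B$ put
\[
J(A,B)=\tr\big[(\nabla\Phi(A)-\nabla\Phi(B))(A-B)\big]\ge0 .
\]
If $B\preceq rA$ with $r>1$, then for every Hermitian $\Delta$,
\[
\big(\tr[(A-B)\Delta]\big)^2\le4\,\frac{r-1}{r^\alpha-1}\;J(A,B)\;\norm{A}_p^{p-s}\,\tr[A^{1-\alpha}\Delta^2].
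\]
\end{lemma}

Let $\omega(\rho)=\int_0^1\rho^u\,du$. This function is increasing, $\omega(1)=1$, and $\omega(\rho)=(\rho-1)/\log\rho$ for $\rho\ne1$.

\begin{lemma}
\label{lem:entropy}
Let $A$ and $B$ be positive definite with $B\preceq rA$, where $r\in[1,\infty]$ and $r=\infty$ means no constraint. Let $\beta\ge0$, and let $M$ be Hermitian with $M\succeq-\beta I$. Then
\[
\tr[(A-B)M]\le\tfrac12\tr[(A-B)(\log A-\log B)]+\tfrac12\,\omega\big(\min\{r,e^{2\beta}\}\big)\tr[AM^2].
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:trace}.

\section{Proof of Theorem~\ref{thm:moment}}
\label{sec:upper}

Let $Y=Z-\E Z$ and $\sigma=(\E\norm{\Vdel}_{q/2}^{m/2})^{1/m}$. We may assume that $\sigma<\infty$. Let $p=q/(q-1)$ and $s=m/(m-1)$, so that $1<p\le s\le2$. Take $\alpha$, $\Phi$ and $J$ from Lemma~\ref{lem:schatten}. Fix a test matrix $F$ with $\E\Phi(F)=1$.

By Lemma~\ref{lem:semigroup}(a) and (c), Lemma~\ref{lem:schatten}, and the Cauchy-Schwarz inequality in $t$, $i$ and the sample,
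\begin{equation}
\label{eq:twoterms}
\E\tr[FY]\le4\sqrt{\mathrm{I}\cdot\mathrm{II}},
\end{equation}
where
\begin{align*}
\mathrm{I}&=\int_0^\infty\sum_i\E J(F_t,\E_iF_t)\,dt,\\
\mathrm{II}&=\int_0^\infty\frac{r_t-1}{r_t^\alpha-1}\;\E\Big[\norm{F_t}_p^{p-s}\tr\Big(F_t^{1-\alpha}\sum_i\Delta_{i,t}^2\Big)\Big]dt .
\end{align*}

\subsection{Upper Bounding Term I}

The matrix $\nabla\Phi(\E_iF_t)$ does not depend on $X_i$. Therefore
\[
\sum_i\E J(F_t,\E_iF_t)=\sum_i\E\tr[\nabla\Phi(F_t)(F_t-\E_iF_t)]=-\frac{d}{dt}\E\Phi(F_t).
\]
It follows that $\E\Phi(F_t)\le1$ for all $t$, and that $\mathrm{I}\le1$.

\subsection{Upper Bounding Term II}

We have $1-\alpha=2-p$ and
\[
\frac{2-p}{p}+\frac2q=1=\frac{2-s}{s}+\frac2m .
\]
Use Lemma~\ref{lem:semigroup}(b), then H\"older's inequality for the trace, and then H\"older's inequality for the expectation. The expectation in Term II is at most
\[
e^{-t}\,\E\big[\norm{F_t}_p^{2-s}\norm{P_t\Vdel}_{q/2}\big]
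\le e^{-t}\big(\E\Phi(F_t)\big)^{(2-s)/s}\big(\E\norm{P_t\Vdel}_{q/2}^{m/2}\big)^{2/m}
\le e^{-t}\sigma^2 .
\]
The last step uses Jensen's inequality, which applies because $q/2\ge1$ and $m/2\ge1$.

It remains to integrate over $t$. Substitute $r_t=e^y$, expand in a geometric series, and recall that $1/\alpha=q-1$:
\[
\int_0^\infty e^{-t}\frac{r_t-1}{r_t^\alpha-1}\,dt
=\int_0^\infty\frac{1-e^{-y}}{e^{\alpha y}-1}\,dy
=(q-1)\sum_{j\ge1}\Big(\frac1j-\frac1{j+q-1}\Big).
\]
The terms of the last series decrease. The first is at most $1$, and the others sum to at most $\int_1^\infty(\frac1u-\frac1{u+q-1})\,du=\log q$. Hence $\mathrm{II}\le\sigma^2q\log(eq)$.

\subsection{Completing the Proof}

Put $\kappa=4\sigma\sqrt{q\log(eq)}$. By \eqref{eq:twoterms} and homogeneity,
\[
\E\tr[FY]\le\kappa\,\big(\E\norm{F}_p^s\big)^{1/s}
\]
for every test matrix. Applying this to $F+\varepsilon I$ and letting $\varepsilon\to0$ extends it to every bounded $F\succeq0$. Choose
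\[
F=\norm{Y_+}_q^{m-q}\,Y_+^{q-1}\,\one\{\norm{Y}\le N\},
\]
with $F=0$ when $Y_+=0$. Then $\tr[FY]=\norm{F}_p^s=\norm{Y_+}_q^m\one\{\norm{Y}\le N\}$. Letting $N\to\infty$ gives $(\E\norm{Y_+}_q^m)^{1/m}\le\kappa$. The same bound holds for $(-Y)_+$, since $-Z$ has the same proxy.

Finally, $\norm{Y}_q^2\le\norm{Y_+}_q^2+\norm{(-Y)_+}_q^2$ for $q\ge2$. Minkowski's inequality in $L_{m/2}$ yields $(\E\norm{Y}_q^m)^{2/m}\le2\kappa^2$, which is the claim. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

The statistic will be a sum over levels $l$. Level $l$ adds about $\sqrt{k_l}$ to the deviation and about $l\,k_l$ to the logarithm of the dimension. Maximizing $\sum_l\sqrt{k_l}$ subject to $\sum_ll\,k_l\le K$ gives $\sqrt{K\sum_l1/l}$, with $k_l$ proportional to $l^{-2}$. Each level has a removal proxy of norm about $1$. The work lies in preventing these norms from adding up.

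\subsection{The Construction}

Fix an integer $J\ge9$. Let $L=J^2$ and $n=2^L$, and number the coordinates $0,\dots,n-1$. For the levels $l=J,\dots,L$ put $k_l=\lfloor L/l\rfloor^2$. Then $k_l$ is nonincreasing in $l$, and $6\le6k_l\le6l^2\le2^l$.

The matrices will act on the real Hilbert space $\cH=L_2(\Omega)$, where $\Omega$ is an auxiliary finite probability space. Its expectation is written $\E_\Omega$, and it has nothing to do with the sample. The space $\Omega$ is the product space carrying the following independent objects.
\begin{enumerate}
\item A chain of dyadic intervals $\{0,\dots,n-1\}=B_L\supset B_{L-1}\supset\dots\supset B_J$. Each $B_{l-1}$ is a uniformly chosen half of $B_l$, so that $|B_l|=2^l$.
\item For each level $l$, uniform signs $\xi^l_0,\dots,\xi^l_{2^l-1}$ that are $4k_l$-wise independent. To obtain them, evaluate a uniformly random polynomial of degree less than $4k_l$ at all points of $\mathbb{F}_{2^l}$, and keep one bit of each value \citep{joffe74}. This uses $4k_ll$ random bits.
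\end{enumerate}
Since $\log J\le\sum_{l=J}^L1/l\le\log J+1/J$, we have
\begin{equation}
\label{eq:params}
\log\dim\cH\le5\log2\sum_lk_ll\le4J^4\log J,
\qquad
\sum_l\sqrt{k_l}\ge\tfrac12J^2\log J .
\end{equation}

For a coordinate $i$ and a set $T$ of coordinates, define functions on $\Omega$ by
\[
s_i=\prod_{l:\,i\in B_l}\xi^l_{i\bmod2^l},\qquad \chi_T=\prod_{i\in T}s_i .
\]
Let $\cG_l$ be the $\sigma$-field generated by $B_l,\dots,B_L$ and $\xi^{l+1},\dots,\xi^L$. Thus $\cG_l\subseteq\cG_{l'}$ for $l'<l$. We will use two facts.
\begin{enumerate}
\item[(F1)] The function $s_i\one\{i\notin B_l\}$ is $\cG_l$-measurable.
\item[(F2)] Given $\cG_l$ and the entire chain, the signs $(s_i)_{i\in B_l}$ are uniform and $4k_l$-wise independent.
\end{enumerate}
The first is clear from the definition. The second holds because $i\mapsto i\bmod2^l$ is injective on $B_l$, and $\xi^l$ is independent of everything else.

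For $|T|\le2k_l$, consider the subspace
\[
\cH_{l,T}=\big\{\one\{T\subseteq B_l\}\,\chi_T\,h:\ h\text{ is $\cG_l$-measurable}\big\}.
\]
The orthogonal projection onto it is $Q_{l,T}\,g=\one\{T\subseteq B_l\}\,\chi_T\,\E_\Omega[\chi_Tg\mid\cG_l]$. By (F2), these subspaces are mutually orthogonal for fixed $l$. With $\varphi_l(j)=k_l^{-1/2}\min\{k_l,\,2k_l-j\}$, define
\[
G_l=\sum_{|T|\le2k_l}\varphi_l(|T|)\,Q_{l,T},\qquad
\Pi_l=\sum_{k_l<|T|\le2k_l}Q_{l,T},\qquad
W_{l,i}=k_l^{-1/2}\sum_{\substack{k_l<|T|\le2k_l\\ T\ni i}}Q_{l,T},
\]
and put $G=\sum_lG_l$ and $W_i=\sum_lW_{l,i}$.

Now let the sample consist of $n$ fair bits, and identify it with the set $X=\{i:X_i=1\}$. Let $U_X$ be multiplication by $\chi_X$. This is a symmetric orthogonal operator on $\cH$. Our statistic and its leave-one-out versions are
\[
Z=U_XGU_X,\qquad Z_{-i}=U_X(G+W_i)U_X .
\]
Note that $\Delta_i=-U_XW_iU_X\preceq0$.

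\begin{lemma}
The matrix $Z_{-i}$ does not depend on $X_i$.
\end{lemma}

\begin{proof}
It suffices to show that each $G_l+W_{l,i}$ commutes with multiplication by $s_i$. We have $\varphi_l(2k_l)=0$, and $\varphi_l(j-1)-\varphi_l(j)=k_l^{-1/2}\one\{j>k_l\}$ for $1\le j\le2k_l$. Hence
\[
G_l+W_{l,i}=\sum_{T\not\ni i,\ |T|<2k_l}\varphi_l(|T|)\big(Q_{l,T}+Q_{l,T\cup\{i\}}\big).
\]
The range of the projection $Q_{l,T}+Q_{l,T\cup\{i\}}$ consists of the functions
\[
\one\{T\subseteq B_l\}\,\chi_T\,\big(h+\one\{i\in B_l\}\,s_i\,h'\big)
\]
with $h$ and $h'$ both $\cG_l$-measurable. By (F1), multiplication by $s_i$ maps this range into itself. Since that multiplication is symmetric, it commutes with the projection.
\end{proof}

\subsection{Upper Bounding the Removal Proxy}

The key point is that the projections $\Pi_l$ are almost orthogonal. A set $T$ chosen before the chain is revealed is unlikely to keep half of its elements in a much smaller interval.

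\begin{lemma}
\label{lem:overlap}
For $l'<l$ we have $\norm{\Pi_{l'}\Pi_l}^2\le2^{1-(l-l')}$.
\end{lemma}

\begin{proof}
Let $g$ lie in the range of $\Pi_l$, and write $g=\sum_Tg_T$ with $g_T\in\cH_{l,T}$. Let $T'\subseteq T$, so that $|T'|\le2k_l\le2k_{l'}$. By (F1) at level $l'$, the function $\one\{T\cap B_{l'}=T'\}\,g_T$ belongs to $\cH_{l',T'}$. Summing over $T'$ and $T$ gives
\[
\Pi_{l'}g=\sum_T\one\{|T\cap B_{l'}|>k_{l'}\}\,g_T .
\]
The terms of this sum are orthogonal by (F2). Each $g_T^2$ is $\cG_l$-measurable. Given $\cG_l$, each element of $B_l$ lies in $B_{l'}$ with probability $2^{l'-l}$. By Markov's inequality, the conditional probability of $|T\cap B_{l'}|>k_{l'}$ is at most $2^{l'-l}|T|/k_{l'}\le2^{1+l'-l}$. Therefore $\norm{\Pi_{l'}g}^2\le2^{1+l'-l}\sum_T\norm{g_T}^2=2^{1+l'-l}\norm{g}^2$.
\end{proof}

\begin{lemma}
\label{lem:proxy}
For every sample, $\Vdel\preceq128\,I$.
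\end{lemma}

\begin{proof}
By Lemma~\ref{lem:overlap}, $\sum_{l'}\norm{\Pi_{l'}\Pi_l}\le1+2/(1-2^{-1/2})<8$ for every $l$. Thus, if each $g_l$ lies in the range of $\Pi_l$,
\[
\Big\lVert\sum_lg_l\Big\rVert^2\le\sum_{l,l'}\norm{\Pi_{l'}\Pi_l}\,\norm{g_l}\,\norm{g_{l'}}\le8\sum_l\norm{g_l}^2 .
\]
Passing to the adjoint of the map $(g_l)_l\mapsto\sum_lg_l$ gives $\sum_l\norm{\Pi_lg}^2\le8\norm{g}^2$ for all $g\in\cH$.

Next, $W_{l,i}g$ lies in the range of $\Pi_l$, and
\[
\sum_iW_{l,i}^2=\frac1{k_l}\sum_{k_l<|T|\le2k_l}|T|\,Q_{l,T}\preceq2\Pi_l .
\]
Combining these bounds,
\[
\sum_i\norm{W_ig}^2\le8\sum_l\sum_i\norm{W_{l,i}g}^2\le16\sum_l\norm{\Pi_lg}^2\le128\norm{g}^2 .
\]
The claim follows because $\Vdel=U_X(\sum_iW_i^2)U_X$.
\end{proof}

\subsection{Lower Bounding the Deviation}

\begin{lemma}
\label{lem:deviation}
For every sample, $\lmax(Z-\E Z)\ge\frac12\sum_l\sqrt{k_l}$.
\end{lemma}

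\begin{proof}
The law of $X$ is invariant under symmetric difference with a fixed set. So $\E Z$ commutes with every $U_x$, and $Z-\E Z=U_X(G-\E Z)U_X$. Testing $G-\E Z$ on the constant function $1\in\cH$ gives
\[
\lmax(Z-\E Z)\ge\sum_l\Big(\langle1,G_l1\rangle-\E\langle\chi_X,G_l\chi_X\rangle\Big).
\]
Since $1\in\cH_{l,\emptyset}$, we have $\langle1,G_l1\rangle=\sqrt{k_l}$.

For the second term, let $c_l$ be the average of $(\E_\Omega[\chi_x\mid\cG_l])^2$ over all sets $x$. Since $\chi_T\chi_X=\chi_{T\triangle X}$ and $T\triangle X$ is uniform,
\[
\E\norm{Q_{l,T}\chi_X}^2=\E_\Omega\big[\one\{T\subseteq B_l\}\,c_l\big].
\]
Put $N_j=\sum_{u\le j}\binom{2^l}{u}$. For $j\le2k_l$, the sum of the last display over $|T|\le j$ equals $N_j\,\E_\Omega c_l$. For $j=2k_l$ this sum is at most $\norm{\chi_X}^2=1$. Since $\varphi_l\le\sqrt{k_l}$ and $\varphi_l(2k_l)=0$, it follows that
\[
\E\langle\chi_X,G_l\chi_X\rangle\le\sqrt{k_l}\;\frac{N_{2k_l-1}}{N_{2k_l}}\le\frac{\sqrt{k_l}}2 .
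\]
The last step uses $\binom{2^l}{u+1}\ge2\binom{2^l}{u}$ for $u<2k_l$, which holds because $2^l\ge6k_l$.
\end{proof}

\subsection{Completing the Proof}

By scaling we may take $v=1$. We first claim that for every $K\ge1$ there is an example of dimension at most $e^K$ for which, surely,
\begin{equation}
\label{eq:base}
\Vdel\preceq I,\qquad\Delta_i\preceq0,\qquad\lmax(Z-\E Z)\ge c\sqrt{K\log(eK)} .
\end{equation}
Let $K_J=4J^4\log J$. For $J\ge9$ we have $K_{J+1}\le2K_J$ and $K_J\le J^5$. If $K\ge K_9$, choose $J\ge9$ with $K/2\le K_J\le K$, and divide the construction by $\sqrt{128}$. Lemmas~\ref{lem:proxy} and~\ref{lem:deviation} and \eqref{eq:params} give \eqref{eq:base}, since $J^2\log J=\frac12\sqrt{K_J\log J}$. If $K<K_9$, take one bit, $Z=\mathrm{diag}(X_1,1-X_1)$ and $Z_{-1}=I$, for which $\lmax(Z-\E Z)=1/2$.

Now let $K=\log d$ and $N=\lceil b^{-2}\rceil\le2b^{-2}$. There are two cases.

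\emph{Case $K\ge N$.} Take $N$ independent copies $Z^{[1]},\dots,Z^{[N]}$ of the example \eqref{eq:base} with parameter $K/N$, and put
\[
Z=N^{-1/2}\sum_{j=1}^NI\otimes\dots\otimes Z^{[j]}\otimes\dots\otimes I .
\]
Define $Z_{-i}$ by modifying only the copy that contains bit $i$. The dimension is at most $e^K=d$, and we pad with zeros. We have $\Vdel\preceq I$ and $-N^{-1/2}I\preceq\Delta_i\preceq0$. The largest eigenvalues of the $N$ terms add, so
\[
\lmax(Z-\E Z)\ge c\sqrt{K\log(eK/N)}.
\]
This suffices, because $e+b^2K\le e+2K/N\le(eK/N)^2$.

\emph{Case $K<N$.} Here $b^2K<2$, so we only need a deviation of order $\sqrt{\log d}$. Let $M\ge N$, and let $Z$ be diagonal with entries $M^{-1/2}\sum_{u=1}^MX_{j,u}$ for $j=1,\dots,d$. Define the leave-one-out versions by setting one bit to $1$. Then $\Vdel\preceq I$ and $-bI\preceq\Delta_i\preceq0$. As $M\to\infty$, $\E\lmax(Z-\E Z)$ tends to half the expected maximum of $d$ independent standard normal variables. This limit is at least $c\sqrt{\log d}$, so a large $M$ completes the proof. \qed

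\section{Example (Application to Ridge Regression with Unbounded Covariates)}
\label{sec:ridge}

Let $x_1,\dots,x_n\in\mathbb{R}^d$ be independent, with arbitrary distributions, and let $\gamma>0$. Put $A=\sum_ix_ix_i^\top+\gamma I$. The ridge estimator is $\hat w=A^{-1}\sum_ix_iy_i$. If the responses have conditional means $x_i^\top w$, then its bias given the design is $-Zw$, where
\[
Z=\gamma A^{-1}.
\]
Thus $\norm{Z-\E Z}$ measures how much the bias depends on the design, uniformly over unit targets $w$. Let $h_i=x_i^\top A^{-1}x_i<1$ be the leverages, and let $h_*=\max_ih_i/(1-h_i)$. This quantity can be read off from a single fit.

\begin{corollary}
For all $2\le m\le q<\infty$,
\[
\big(\E\norm{Z-\E Z}^m\big)^{1/m}\le\sqrt{8q\log(eq)}\;\min\{n,d\}^{1/q}\,\big(\E h_*^{m/2}\big)^{1/m}.
\]
In particular, $\E\norm{Z-\E Z}^2\le8e\,q\log(eq)\,\E h_*$ for $q=2\log(e\min\{n,d\})$.
\end{corollary}

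\begin{proof}
Take $Z_{-i}=\gamma(A-x_ix_i^\top)^{-1}$, and put $a_i=A^{-1}x_i$. The Sherman-Morrison formula gives $\Delta_i=-\gamma a_ia_i^\top/(1-h_i)$. Since $A\succeq\gamma I+x_ix_i^\top$, we have $h_i=a_i^\top Aa_i\ge\gamma\norm{a_i}^2+h_i^2$. Therefore
\[
\Vdel=\sum_i\frac{\gamma\norm{a_i}^2}{(1-h_i)^2}\,\gamma a_ia_i^\top\preceq h_*\,\gamma\sum_ia_ia_i^\top=h_*(Z-Z^2)\preceq\frac{h_*}4I .
\]
The rank of $\Vdel$ is at most $\min\{n,d\}$. Now apply Theorem~\ref{thm:moment}.
\end{proof}

The bound involves only the leverages of points in the sample. It makes no assumption on the leverage of a new point, and it is free of $d$ when $d\ge n$.

\section{Concluding Remarks}

The effect of removing one observation controls every matrix-valued statistic in the spectral norm. Compared with replacement, the exact price is a factor of order $\sqrt{\log\log d}$. For the largest eigenvalue this price disappears when removal can only decrease the statistic, or when the increments are at most of order $\sqrt{v/\log d}$.

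Three limits of these results should be kept in mind. (\emph{i}) The lower bound needs a growing dimension. We do not claim that the dependence on $q$ or on $\delta$ is optimal for fixed $d$. (\emph{ii}) The extremal statistic is not symmetric in the observations, and its $f_i$ depend on $i$. We do not know whether the iterated logarithm is needed for Tukey's jackknife of a symmetric statistic. (\emph{iii}) Like the classical Efron-Stein inequality, our bounds involve the distribution of $\Vdel$. Turning one observed value of $\Vdel$ into a confidence region requires further information.

\appendix

\section{Proofs of Lemmas~\ref{lem:schatten} and~\ref{lem:entropy}}
\label{app:trace}

\begin{proof}[Proof of Lemma~\ref{lem:schatten}]
Put $H=B-A$. Let $X$ be positive definite with eigenvalues $x_j$, and write $H$ in an eigenbasis of $X$. Define
\[
\mathcal{Q}_X=\sum_{j,k}|H_{jk}|^2\,\frac{x_j^\alpha-x_k^\alpha}{x_j-x_k}
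=\alpha\int_0^1\big\langle H,\big(uL_X+(1-u)R_X\big)^{\alpha-1}H\big\rangle\,du .
\]
Here the quotient means $\alpha x_j^{\alpha-1}$ when $x_j=x_k$. The operators $L_X$ and $R_X$ are left and right multiplication by $X$, and the inner product is the Hilbert-Schmidt one.

We use two standard facts \citep[Chapter V]{bhatia97}. First, by the Daleckii-Krein formula, the second derivative of $\tr X^p$ in the direction $H$ is $p\mathcal{Q}_X$. Second, $y\mapsto y^{\alpha-1}$ is operator nonincreasing, because $-1<\alpha-1\le0$. Since $L_X$ and $R_X$ increase with $X$, the integral formula shows that for $a>0$,
\begin{equation}
\label{eq:antitone}
X\preceq aA\quad\text{implies}\quad\mathcal{Q}_X\ge a^{\alpha-1}\mathcal{Q}_A .
\end{equation}

Let $X_\theta=A+\theta H$ for $0\le\theta\le1$. Then $(1-\theta)A\preceq X_\theta\preceq(1+\theta(r-1))A$. Since $\Phi(X)=(\tr X^p)^{s/p}$ and $s\ge p$, the chain rule gives
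\[
\frac{d^2}{d\theta^2}\Phi(X_\theta)\ge s\,\norm{X_\theta}_p^{s-p}\,\mathcal{Q}_{X_\theta}
\ge(1-\theta)\,\norm{A}_p^{s-p}\,\big(1+\theta(r-1)\big)^{\alpha-1}\mathcal{Q}_A .
\]
The second step uses \eqref{eq:antitone}, $s\ge1$ and $0\le s-p\le1$. The integral of the left side over $[0,1]$ is $J(A,B)$. On the right, both factors that depend on $\theta$ are nonincreasing. Chebyshev's integral inequality therefore gives
\begin{equation}
\label{eq:Jlower}
J(A,B)\ge\norm{A}_p^{s-p}\,\mathcal{Q}_A\,\frac{r^\alpha-1}{2\alpha(r-1)} .
\end{equation}

Finally, let $a_j$ be the eigenvalues of $A$. By the mean value theorem,
\[
\frac{a_j^\alpha-a_k^\alpha}{a_j-a_k}\ge\frac{\alpha}{a_j^{1-\alpha}+a_k^{1-\alpha}} .
\]
The Cauchy-Schwarz inequality in an eigenbasis of $A$ yields
\[
(\tr[H\Delta])^2\le\mathcal{Q}_A\cdot\frac1\alpha\sum_{j,k}|\Delta_{jk}|^2\big(a_j^{1-\alpha}+a_k^{1-\alpha}\big)
=\frac2\alpha\,\mathcal{Q}_A\tr[A^{1-\alpha}\Delta^2].
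\]
Combining this with \eqref{eq:Jlower} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Let $\rho_0=\min\{r,e^{2\beta}\}$. We claim that for $x\ge-\beta$ and $0<\rho\le r$,
\begin{equation}
\label{eq:scalar}
x(1-\rho)\le\tfrac12(\rho-1)\log\rho+\tfrac12\omega(\rho_0)x^2 .
\end{equation}
If $\rho\le\rho_0$, this follows from $x(1-\rho)\le(1-\rho)^2/(2\omega(\rho))+\omega(\rho)x^2/2$. Otherwise $\rho>e^{2\beta}\ge1$, and $x(1-\rho)\le\beta(\rho-1)\le\frac12(\rho-1)\log\rho$.

Work in an eigenbasis of $M$, with eigenvalues $x_k$. Let $a_k$ and $b_k$ be the diagonal entries of $A$ and $B$, so that $0<b_k\le ra_k$. Apply \eqref{eq:scalar} with $x=x_k$ and $\rho=b_k/a_k$, multiply by $a_k$, and sum:
\[
\tr[(A-B)M]\le\tfrac12\sum_k(a_k-b_k)\log\frac{a_k}{b_k}+\tfrac12\omega(\rho_0)\tr[AM^2].
\]
Relative entropy does not increase when both matrices are replaced by their diagonals \citep{lindblad75}. That is, $\sum_ka_k\log(a_k/b_k)\le\tr[A(\log A-\log B)]$. Adding the same inequality with $A$ and $B$ exchanged finishes the proof.
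\end{proof}

\section{Proof of Theorem~\ref{thm:exp}}

Put $Y=Z-\E Z$. In each part we may assume that the right side is finite, so that the proxy is integrable. Let $F$ be a test matrix with $\tau[F]=1$, and put
\[
K=\tau[F\log F],\qquad
D(t)=-\frac{d}{dt}\tau[F_t\log F_t]=\sum_i\tau\big[(F_t-\E_iF_t)(\log F_t-\log\E_iF_t)\big].
\]
We have $D(t)\ge0$, and $\tau[F_t\log F_t]\ge0$ by Jensen's inequality. Hence $\int_0^\infty D(t)\,dt\le K$ and $\tau[F_t\log F_t]\le K$. The Gibbs variational inequality then gives, for every integrable Hermitian random matrix $H$,
\begin{equation}
\label{eq:gibbs}
\tau[F_tH]\le\tau[F_t\log F_t]+\log\tau[e^H]\le K+\log\tau[e^H].
\end{equation}

\medskip\noindent\textbf{Part (a).} Put $a=4\lambda b$ and $w(t)=e^{-t}\omega(\min\{r_t,e^a\})$. Apply Lemma~\ref{lem:entropy} with $A=F_t$, $B=\E_iF_t$ and $M=2\lambda\Delta_{i,t}\succeq-2\lambda bI$. Together with Lemma~\ref{lem:semigroup} and the self-adjointness of $P_t$, this gives
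\[
\lambda\tau[FY]\le\frac K2+2\lambda^2\int_0^\infty w(t)\,\tau[F_{2t}\Vdel]\,dt .
\]
Let $W(a)=\int_0^\infty w(t)\,dt$. Using \eqref{eq:gibbs} with $H=4\lambda^2W(a)\Vdel$, we get
\begin{equation}
\label{eq:variational}
\lambda\tau[FY]-K\le\tfrac12\log\tau\big[\exp\big(4\lambda^2W(a)\Vdel\big)\big].
\end{equation}
The substitution $r_t=e^y$ gives $W(a)=\int_0^\infty e^{-y}\omega(e^{\min\{y,a\}})\,dy$. So $W(0)=1$, and
\[
W'(a)=\frac{a-1+e^{-a}}{a^2}\le\frac1{1+a},
\]
because $(1+a)e^{-a}\le1$. Thus $W(a)\le1+\log(1+a)$.

It remains to choose $F$. Let $Y_N$ be $Y$ with its eigenvalues truncated to $[-N,N]$, and take $F=e^{\lambda Y_N}/\tau[e^{\lambda Y_N}]$. The left side of \eqref{eq:variational} equals
\[
\log\tau[e^{\lambda Y_N}]+\lambda\tau[F(Y-Y_N)]\ \ge\ \log\tau[e^{\lambda Y_N}]-\frac{\lambda e^{-\lambda N}\tau[\,|Y|\,]}{\tau[e^{\lambda Y_N}]} .
\]
By Fatou's lemma, its lower limit as $N\to\infty$ is at least $\log\tau[e^{\lambda Y}]$. This proves (a).

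\medskip\noindent\textbf{Part (b).} Let $F_t^{(i)}$ be $F_t$ with $X_i$ replaced by $X_i'$. Put $\Gamma_{i,t}=e^{-t}P_t^{-i}\big[(Z-Z^{(i)})_+\big]\succeq0$, where $P_t^{-i}$ acts on the variables $X_j$ with $j\ne i$. Exchanging $X_i$ and $X_i'$, and using \eqref{eq:split}, we find
\[
\tau[(F_t-\E_iF_t)P_tZ]=\tfrac12\,\tau\big[(F_t-F_t^{(i)})\,e^{-t}P_t^{-i}(Z-Z^{(i)})\big]=\tau\big[(F_t-F_t^{(i)})\,\Gamma_{i,t}\big].
\]
The same exchange gives $\sum_i\tau[(F_t-F_t^{(i)})(\log F_t-\log F_t^{(i)})]=2D(t)$. As in Lemma~\ref{lem:semigroup}(b), we have $\sum_i\E[\Gamma_{i,t}^2\mid S_n]\preceq e^{-t}P_tV^+$.

Apply Lemma~\ref{lem:entropy} with $A=F_t$, $B=F_t^{(i)}$, $M=4\lambda\Gamma_{i,t}$, $r=\infty$ and $\beta=0$, and divide by two. By \eqref{eq:cov} and \eqref{eq:gibbs},
\[
\lambda\tau[FY]\le\frac K2+4\lambda^2\int_0^\infty e^{-t}\tau[F_{2t}V^+]\,dt\le K+\tfrac12\log\tau\big[e^{8\lambda^2V^+}\big].
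\]
Choosing $F$ as in part (a) finishes the proof. \qed

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:spectral}]
We have $\norm{\Vdel}_{q/2}\le\norm{\Vdel}^{1-2/q}(\tr\Vdel)^{2/q}$. H\"older's inequality then gives $\E\norm{\Vdel}_{q/2}\le r^{2/q}\E\norm{\Vdel}\le e\,\E\norm{\Vdel}$. Apply Theorem~\ref{thm:moment} with $m=2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
For $K>0$, let $\Lambda=1+\log(1+\sqrt{8b^2K/v})$ and $\lambda=\sqrt{K/(2v\Lambda)}$. Then $4\lambda b\le\sqrt{8b^2K/v}$, so Theorem~\ref{thm:exp}(a) gives
\[
\E e^{\lambda\lmax(Z-\E Z)}\le d\,e^{2\lambda^2v\Lambda}=d\,e^K .
\]
Note that $t(K)=2K/\lambda$. Markov's inequality with $K=\log(d/\delta)$ gives the tail bound. Jensen's inequality with $K=\log d$ gives the bound on the expectation, which is trivial when $d=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:del}]
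Take $Z=\Rdel(S_n)-R(\Alg(S_n))$ and $Z_{-i}=\Rdel(S_n^{-i})-R(\Alg(S_n^{-i}))$. For Hermitian matrices, $(A-B)^2\preceq2A^2+2B^2$. Hence $\E\norm{\Vdel^{1/2}}_q^q\le d(\sqrt2\,\sigma_q)^q$. By Theorem~\ref{thm:moment} with $m=q$ and Markov's inequality,
\[
\norm{Z-\E Z}\le8e\,\sigma_q\sqrt{q\log(eq)}
\]
outside an event of probability at most $de^{-q}\le\delta$.

For the bias, put $D_i=R(\Alg(S_n))-R(\Alg(S_n^{-i}))$, so that $\E Z=-\frac1n\sum_i\E D_i$. Operator convexity of the square gives $(\E Z)^2\preceq\frac1n\E\sum_iD_i^2$, and therefore $\norm{\E Z}\le\sigma_q/\sqrt n$. Since $8e+1<23$, the claim follows.
\end{proof}

\end{document}
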